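# A descent method with nearly optimal evaluation complexity for convex minimax control problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize the maximum of a convex Lipschitz function $f$ along the trajectory of a known linear system with $r\ge2$ states and a compact convex control set. We construct a conceptual descent method, in continuous and in discrete time, whose whole sequence of iterates converges strongly to an optimal control. For fixed dimensions, it reaches accuracy $\varepsilon$ after $O(\varepsilon^{-\gamma}\log^{r+2}(1/\varepsilon))$ pointwise evaluations of $f$ and a subgradient, where $\gamma=1-2^{1-r}$, uniformly in the mesh. We prove that no deterministic or randomized method has a smaller exponent on this class. Only evaluations are counted, not arithmetic operations.

*Keywords:* Minimax control problems, Nonsmooth optimization, Oracle complexity, Mesh independence

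---

## 1. Introduction

We study the minimization of the largest value that a convex function $f$ takes along the trajectory of a linear control system in $\mathbb R^r$. Problems with a maximum cost have been treated by dynamic programming ([2], [3]) and by the maximum principle ([4]). Gianatti, Aragone, Lotito and Parente [1] proposed a descent method with Armijo steps for the Euler discretization. Their main result ([1, Theorem 4.1]) says that its accumulation points solve the discrete problem when $f$ is Lipschitz and continuously differentiable. They also show that an inexact version stops ([1, Theorem 4.2]). The mesh is fixed, and no bound on the work is given.

We measure work by the number of points at which $f$ is evaluated ([5]). On a mesh with $N$ steps, gradient-type methods for finite minimax problems, including accelerated ones ([6]), evaluate $f$ at every node in every iteration. Dual dynamic programming also visits every stage ([7], [8]). The closest result that we know is due to Dong, Jiang, Lee, Padmanabhan and Ye [9], who minimize a sum of $N$ convex functions of few variables with a number of evaluations nearly linear in $N$. Since Euler's scheme is in general no better than first order, these approaches lead to counts of order at least $\varepsilon^{-1}$. Alternatively, one may approximate an entire level set of $f$ by a polytope, which takes of order $\varepsilon^{-(r-1)/2}$ facets in the worst case ([10]).

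We show that, for $r\ge2$, the optimal exponent for the class of problems in [1] is

$$\gamma=1-2^{1-r}.$$

It is smaller than both previous exponents for every $r\ge3$. Theorem 4.1 attains it, up to logarithms, with a descent method that does not require differentiability. The whole sequence of iterates converges in $L^2$, in continuous time and on every mesh. Theorem 5.1 gives the matching lower bound under the assumptions of [1], in continuous time and on meshes that are fine relative to $\varepsilon$. If $\nabla f$ is Lipschitz, the optimal exponent is $1/2$ for all $r\ge2$.

Our method differs from that of [1], for which no uniform bound holds (Remark 4.1). It is conceptual: operations on known convex sets, such as computing centroids, are assumed exact and are not counted.

The main idea is to confine the search to a set that looks like a curve at $r$ suitable scales, and to prove that a convex body has few relevant faces near such a set. We use Macbeath regions as in polytope approximation ([11], [12]), and our volume argument refines that of Dudley [10]. The use of inner and outer approximations to decide which block to query comes from [9]. We apply it recursively in time, with weights modelled on Cover's universal portfolio [13]. The outer iteration combines a level strategy ([14]) with the classical selection of the solution of least norm.

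## 2. Continuous-Time Problem

### 2.1. Main Assumptions

Let $r\ge2$, let $U\subset\mathbb R^m$ be nonempty, compact and convex, and let $\mathcal U$ be the set of measurable maps $u:[0,T]\to U$. The state $y_u$ solves

$$\dot y(t)=A(t)y(t)+B(t)u(t)+C(t),\qquad y(0)=x\in\mathbb R^r, \tag{2.1}$$

and the problem is

$$V:=\min_{u\in\mathcal U}J(u),\qquad J(u):=\max_{t\in[0,T]}f(y_u(t)). \tag{2.2}$$

The assumptions of [1] are the following.

**(H1)** $A$, $B$ and $C$ are Lipschitz continuous.

**(H2)** $f:\mathbb R^r\to\mathbb R$ is convex, Lipschitz continuous and continuously differentiable.

For the upper bound we replace (H2) by

**(H2′)** $f$ is convex and $L$-Lipschitz.

The system and $L$ are known. An *evaluation* returns $f(y)$ and one subgradient of $f$ at a chosen point $y\in\mathbb R^r$.

We write $\mathbb B$ for the closed Euclidean unit ball, $|\cdot|_\infty$ for the maximum norm and $\|u\|$ for the $L^2$ norm. The constants in $\lesssim$ and $O(\cdot)$ depend only on $r,m,T,L$ and on bounds for $x,U,A,B,C$. We put $d:=r-1$.

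### 2.2. A Reformulation

By variation of constants, the cost has the form

$$J(u)=\max_{t\in\mathcal T}f(y_u(t)),\qquad y_u(t)=\bar y(t)+\Phi(t)\int_0^tG(s)u(s)\,ds. \tag{2.3}$$

Here $\mathcal T=[0,T]$, $\Phi$ is the fundamental matrix, $G=\Phi^{-1}B$, and $\bar y$ is the response to the zero input. We shall only use that $\mathcal T$ is closed and contains $0$, that $\bar y(0)=x$, that $\bar y$ and $\Phi$ are bounded and Lipschitz, and that $G$ is bounded and measurable.

The functional $J$ is convex and continuous on the weakly compact convex set $\mathcal U\subset L^2$. Hence there is a unique optimal control $u^*$ of least norm.

Let $b:=\max_{v\in U}|v|^2$, and let $p-1$ be the number of rows of $G$. An *arc* on an interval $W\subset[0,T]$ is a Lipschitz map $z=(z^1,z^2):W\to\mathbb R^{p-1}\times\mathbb R$ such that

$$\dot z^1=Gu,\qquad |u|^2\le\dot z^2\le b\quad\text{a.e.}$$

for some measurable $u:W\to U$. Its *output* at time $t$ is $\Psi_t(z(t))$, where $\Psi_t(z):=\bar y(t)+\Phi(t)z^1$. Convex combinations, translations by constants, restrictions and continuous concatenations of arcs are arcs.

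Fix $M\ge1$ such that all arcs satisfy $|\dot z|_\infty\le M$, and such that $|\Psi_t(a)-\Psi_t(a')|\le M|a-a'|_\infty$ for all $t,a,a'$. Fix $R\geq 1$ such that $R\mathbb B$ contains $x+\mathbb B$ and all the points $y_u(t)$. We may take $M,R\lesssim1$.

## 3. The Discrete-Time Approximated Problem

Let $h=T/N$ and $t_n=nh$. Let $\mathcal U^h$ consist of the controls that take a constant value $u^n$ on each cell $[t_n,t_{n+1})$. The discrete problem of [1] is to minimize $J^h(u):=\max_{0\le n\le N}f(y^n_u)$ over $\mathcal U^h$, where

$$y^{n+1}_u=y^n_u+h\big(A(t_n)y^n_u+B(t_n)u^n+C(t_n)\big),\qquad y_u^0=x.$$

Extend $J^h$ to $\mathcal U$ by letting $u^n$ be the cell averages of $u$. Then $J^h$ has the form (2.3), with $\mathcal T=\{t_0,\dots,t_N\}$ and with constants independent of $h$. To see this, suppose first that $h\sup\|A\|\le1/2$, and take

$$\Phi(0)=\mathrm{Id},\quad\Phi(t_{n+1})=(\mathrm{Id}+hA(t_n))\Phi(t_n),\quad G=\Phi(t_{n+1})^{-1}B(t_n)\ \text{ on }[t_n,t_{n+1}).$$

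The matrices $\Phi(t_n)^{\pm1}$ have norm at most $e^{2T\sup\|A\|}$. In the remaining case $N\lesssim1$, and we let $\int_0^tGu$ list the $N$ vectors $h^{-1}\int_{[t_n,t_{n+1}]\cap[0,t]}u$. The state $y_u^n$ is an affine function of this list at time $t_n$. In both cases $\bar y$ and $\Phi$ are interpolated linearly between nodes.

Averaging over cells preserves the states $y_u^n$ and strictly decreases the norm of a control outside $\mathcal U^h$. Thus a control of least norm under constraints on these states belongs to $\mathcal U^h$. In particular, the method below stays in $\mathcal U^h$ when started there.

From now on, $J$, $V$ and $u^*$ refer to (2.3), which covers both problems.

## 4. Approximation Scheme

In this section we assume (H1) and (H2′), and we scale $f$ so that $L=1$. We use three known facts.

**(F1)** For a log-concave probability density, every closed halfspace containing the mean has probability at least $1/e$ ([15], [16]).

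**(F2)** Let $Y\subset Y_0$ be convex bodies in $\mathbb R^n$, with $Y_0$ known and $Y$ given by a separation oracle. Let $\varphi$ be a known continuous convex function on $Y_0$, and let $0<\tau<1$. The center of gravity method finds a point of $Y$ where $\varphi\le(1-\tau)\min_Y\varphi+\tau\max_Y\varphi$, using $O(1+\log(\operatorname{vol}Y_0/\operatorname{vol}Y)+n\log(1/\tau))$ oracle calls ([5]).

For a convex body $\Omega\subset\mathbb R^r$ and an interior point $y$, let $\mathcal M_\Omega(y):=\{v:y\pm v\in\Omega\}$ be the centered Macbeath region.

**(F3)** The body $\Omega$ has an $r$-self-concordant barrier $\phi$ ([17], [18]). The norms $\|v\|_y:=\langle\nabla^2\phi(y)v,v\rangle^{1/2}$ satisfy ([19, Sections 2.2–2.3]):

- (a) $\|v\|_y\le1\ \Rightarrow\ v\in\mathcal M_\Omega(y)\ \Rightarrow\ \|v\|_y\le4r+1$;
- (b) if $\|v\|_y\le1/2$, then $\frac12\|\cdot\|_y\le\|\cdot\|_{y+v}\le2\|\cdot\|_y$;
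- (c) $|\langle\nabla\phi(y),v\rangle|\le\sqrt r\,\|v\|_y$.

### 4.1. Approximation of a Level Set

Fix $\delta\in(0,1/2]$. Set $\kappa:=(4r)^{-r}$ and $\ell_j:=\delta^{1-2^{-j}}$ for $j=0,\dots,d$. Then

$$\ell_0=1,\qquad\ell_d=\delta^\gamma,\qquad\delta/\ell_j=\ell_j/\ell_{j-1}. \tag{4.1}$$

A set $X\subset\mathbb R^r$ is *$\Gamma$-thin* if, for each $j=0,\dots,d$, it can be covered by at most $\Gamma/\ell_j$ balls of radius $\ell_j$. A curve of length $O(1)$ is $O(1)$-thin. The exponent $\gamma$ comes from the following packing bound.

**Lemma 4.1.** *Let $\Omega$ be a convex body, and let $y_1,\dots,y_n$ belong to a $\Gamma$-thin set. Suppose that $y_i+\delta\mathbb B\subset\Omega$ for all $i$, and that $y_k-y_i\notin\kappa\mathcal M_\Omega(y_i)$ for $i<k$. Then $n\lesssim\Gamma\delta^{-\gamma}\log(1/\delta)$.*

*Proof.* The ellipsoids $\mathcal E(y_i):=\{y:\|y-y_i\|_{y_i}\le\kappa/8\}$ are disjoint. Indeed, if $\mathcal E(y_i)$ meets $\mathcal E(y_k)$, then (F3b) gives $\|\cdot\|_{y_i}\le4\|\cdot\|_{y_k}$. Hence $\|y_k-y_i\|_{y_i}\le5\kappa/8$, which for $i<k$ is excluded by (F3a).

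Let $y$ be one of the points. Write the eigenvalues of $\nabla^2\phi(y)$ as $a_1^{-2},\dots,a_r^{-2}$, with $a_1\ge\dots\ge a_r$. By (F3a), $a_r\ge\delta/(4r+1)$. We give $y$ three labels:

- the largest $j\in\{1,\dots,d\}$ such that $a_j\ge\ell_j$, with $j=0$ if there is none;
- a ball containing $y$ from the cover at scale $\ell:=\ell_j$;
- the number $a\in2^{\mathbb Z}$ such that $a\le\min\{a_r,\ell\}<2a$.

Since $\delta\lesssim a\le1$, the last label takes $O(\log(1/\delta))$ values. It therefore suffices to show that only $O(\ell_j/\ell_d)$ points have the same labels.

Fix the labels and consider the map $\Theta(w):=w+\ell a\nabla\phi(w)$. It is injective because $\nabla\phi$ is monotone. Let $\mathcal E'(y)\subset\mathcal E(y)$ be the ellipsoid with the same center and axes, and with semiaxes $\frac\kappa8\min\{a_i,\ell\}$. On it, (F3b) and (F3c) give $|\nabla\phi|\le2\sqrt r/a_r\le2\sqrt r/a$. So the disjoint sets $\Theta(\mathcal E'(y))$ lie in a common ball of radius $O(\ell)$.

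By the change of variables formula and (F3b),

$$\operatorname{vol}\Theta(\mathcal E'(y))\gtrsim\prod_{i=1}^r\min\{a_i,\ell\}\Big(1+\frac{\ell a}{4a_i^2}\Big).$$

For $i\le j$, the factor is at least $\ell$. For $j<i\le d$ we have $a_i<\ell_i\le\ell$, so the factor is at least $\ell a/(4a_i)\gtrsim\ell\delta/\ell_i$. For $i=r$, either $a_r\ge\ell$ or $a_r<\min\{\ell,2a\}$, and the factor is at least $\ell/8$. By (4.1), the volume is

$$\gtrsim\ell^r\prod_{i=j+1}^d\frac{\ell_i}{\ell_{i-1}}=\ell^r\,\frac{\ell_d}{\ell_j}.$$

Comparing this with the volume of the common ball proves the claim. □

Now fix a level $c\ge f(x)+\delta$, and put

$$K:=\{f\le c\}\cap R\mathbb B,\qquad K^+:=\{f\le c+2\delta\}\cap(R+1)\mathbb B.$$

**Lemma 4.2.** *Let $y\in R\mathbb B$. With $O(\log(1/\delta))$ evaluations we can do the following.*

*(a) If $f(y)\le c+\delta$, find a polytope $D$ with $y+\kappa\mathcal M_{K^+}(y)\subset D\subset K^+$.*

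*(b) If $f(y)>c+\delta$, find a closed halfspace $H\supset K$ such that $\langle\nu,\cdot-y^K\rangle\le\delta/4$ on $H\cap R\mathbb B$. Here $y^K$ is the projection of $y$ onto $K$, and $\nu=(y-y^K)/|y-y^K|$.*

*Proof.* (a) We have $y+\delta\mathbb B\subset K^+$. Let $Y_0$ be the set of symmetric positive semidefinite $r\times r$ matrices whose columns have norm at most $R+1$. Let $Y\subset Y_0$ consist of those whose columns lie in $\mathcal M:=\mathcal M_{K^+}(y)$. The set $Y$ contains all symmetric $Q$ with $\|Q-\frac\delta2\mathrm{Id}\|\le\delta/2$, and $2r$ evaluations provide a separation oracle for it. Applying (F2) to $-\det^{1/r}$, we obtain $Q\in Y$ with $\det Q\ge2^{-r}\max_Y\det$.

By John's theorem, there is a positive definite $Q_0$ with $Q_0\mathbb B\subset\mathcal M\subset\sqrt rQ_0\mathbb B$. In particular, $Q_0\in Y$. The matrix $Q_0^{-1}Q$ has columns of norm at most $\sqrt r$, hence norm at most $r$, and its determinant is at least $2^{-r}$. Its least singular value is thus at least $2^{-r}r^{1-r}$. For $D:=\operatorname{conv}\{y\pm Qe_i:1\le i\le r\}\subset K^+$ we get

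$$D-y\supset r^{-1/2}Q\mathbb B\supset(2r)^{-r}\mathcal M\supset\kappa\mathcal M.$$

(b) We have $|y-y^K|>\delta$ and $x+\delta\mathbb B\subset K$. The function $\varphi=|\cdot-y|^2$ satisfies $\varphi-\varphi(y^K)\ge|\cdot-y^K|^2$ on $K$. Hence (F2) gives $\tilde y\in K$ with $|\tilde y-y^K|\le\eta:=\delta^2/(40R)$.

The unit vector $\tilde\nu$ in the direction $y-\tilde y$ satisfies $|\tilde\nu-\nu|\le2\eta/\delta$. On $R\mathbb B$, the functions $\langle\tilde\nu,\cdot-\tilde y\rangle$ and $\langle\nu,\cdot-y^K\rangle$ then differ by at most $4R\eta/\delta+\eta\le\delta/8$. Take $H:=\{\langle\tilde\nu,\cdot-\tilde y\rangle\le\delta/8\}$. □

We maintain two known compact convex sets, initially $K_{\rm in}=\emptyset$ and $K_{\rm out}=R\mathbb B$. To *probe* a point of $K_{\rm out}\setminus K_{\rm in}$ is to apply Lemma 4.2 to it and update one of these sets. In case (a), we replace $K_{\rm in}$ by $\operatorname{conv}(K_{\rm in}\cup D)$. In case (b), we replace $K_{\rm out}$ by $K_{\rm out}\cap H$. At all times,

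$$K_{\rm in}\subset K^+,\qquad K\subset K_{\rm out}\subset R\mathbb B. \tag{4.2}$$

**Proposition 4.1.** *Any sequence of probes at points of a $\Gamma$-thin set uses $O(\Gamma\delta^{-\gamma}\log^2(1/\delta))$ evaluations.*

*Proof.* The points of case (a), in their order of appearance, satisfy the hypotheses of Lemma 4.1 with $\Omega=K^+$.

Split the points of case (b) into $O(1)$ groups, so that $\langle\nu_i,\nu_k\rangle\ge1/2$ within each group. If $y_k$ is probed after $y_i$ in the same group, then $y_k\in H_i\cap R\mathbb B$, and so

$$\delta/4\ge\langle\nu_i,y_k-y_i^K\rangle>\langle\nu_i,y_k^K-y_i^K\rangle+\delta/2.$$

For $\Omega=K+\delta\mathbb B$, every $v\in\mathcal M_\Omega(y_i^K)$ satisfies $|\langle\nu_i,v\rangle|\le\delta$. As $\kappa\le1/4$, it follows that $y_k^K-y_i^K\notin\kappa\mathcal M_\Omega(y_i^K)$. The projection is nonexpansive, so the points $y_i^K$ also lie in a $\Gamma$-thin set, and Lemma 4.1 applies to each group.

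There are thus $O(\Gamma\delta^{-\gamma}\log(1/\delta))$ probes, each costing $O(\log(1/\delta))$ evaluations. □

To *explore* a bounded set $X$ is to probe points of $X$ until

$$X\cap K_{\rm out}\subset K_{\rm in}. \tag{4.3}$$

This process ends, since $X$ is $\Gamma$-thin for some $\Gamma$.

### 4.2. Decomposition in Time

We next show that exploring a thin set suffices to decide, approximately, whether the level $c$ can be achieved.

The *window* of level $0$ is $[0,T]$. For $j=1,\dots,d$, divide each window of level $j-1$ into $n_j:=\lceil\ell_{j-1}/\ell_j\rceil$ equal windows of level $j$. These have length at most $T\ell_j$, and $n_1\cdots n_j\le2^j/\ell_j$. Define the tolerances

$$\mu_d=\mu:=8^{-r}\delta^2/M,\qquad\mu_j:=4n_{j+1}\mu_{j+1}\quad(0\le j<d).$$

They satisfy $M\mu_0\le\delta$.

For a set $E$, let $[E]_\tau:=E+\{v:|v|_\infty\le\tau\}$. For a window $W=[s,t]$ and a convex set $Y\subset\mathbb R^r$, consider the arcs on $W$ whose outputs lie in $Y$ at all times of $W\cap\mathcal T$. Let $\mathcal R_W(Y)$ be the convex set of their endpoint pairs $(z(s),z(t))$.

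A *request* of level $j$ is a pair $(W,E)$, where $W$ is a window of level $j$ and $E=\{a\}\times E'\subset\mathbb R^p\times\mathbb R^p$ is convex. To *decide* it is to perform some explorations and then assert one of the following:

$$\text{rejection:}\qquad E\cap[\mathcal R_W(K_{\rm out})]_\mu=\emptyset, \tag{4.4}$$

$$\text{acceptance:}\qquad E\cap[\mathcal R_W(K_{\rm in}+M\mu_j\mathbb B)]_{\mu_j}\ne\emptyset. \tag{4.5}$$

The sets $K_{\rm in}$ and $K_{\rm out}$ are shared by all requests. Each assertion remains true after further probes.

At level $d$, we explore the set $X$ of all outputs of arcs on $W$ that start in $[\{a\}]_\mu$. If (4.4) then holds, we reject. Otherwise (4.3) gives (4.5), and we accept.

At a level $j<d$, let $W_1,\dots,W_n$ be the subwindows of $W$, where $n=n_{j+1}$. Consider the convex set

$$P:=\big\{w=(w_0,\dots,w_n):\ (w_0,w_n)\in[E]_{2\mu},\ (w_{i-1},w_i)\in[\mathcal R_{W_i}(K_{\rm out})]_\mu\ \ \forall i\big\},$$

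which shrinks with $K_{\rm out}$. Its points satisfy

$$|w_i-a|_\infty\le MT\ell_j+2(n+1)\mu\lesssim\ell_j. \tag{4.6}$$

Our request of level $0$ will have $a=0$, and the subrequests will be of the form $(W_i,\{(w_{i-1},w_i)\})$ with $w\in P$. By (4.6), all such pairs lie in a cube $[-\Lambda,\Lambda]^{2p}$ with $1\le\Lambda\lesssim1$.

Let $\Xi$ be the set of affine functions $\xi:\mathbb R^{2p}\to\mathbb R$ with $|\xi|\le1/2$ on this cube. It is a convex body of dimension $2p+1$, and we give it the uniform probability measure $d\xi$. Let $S$ be the least integer $S\ge4$ such that

$$\frac{\mu\sqrt S}{4\Lambda}>\frac32+(2p+1)\log(2S). \tag{4.7}$$

Then $S\lesssim\mu^{-4}$, so $\log S\lesssim\log(1/\delta)$.

The next algorithm keeps finite sets $F_i$ of accepted pairs and a list of *records* $w^1,w^2,\dots$, in which repetitions are allowed. They define log-concave weights on $\Xi$:

$$\omega_i(\xi):=\mathbf 1\{\xi\le0\text{ on }F_i\}\prod_k\big(1+\xi(w^k_{i-1},w^k_i)\big),\qquad i=1,\dots,n.$$

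**Algorithm 4.1.** (Request of level $j<d$)

**Step 1:** *Start with $F_1=\dots=F_n=\emptyset$ and no records.*

**Step 2:** *If $\operatorname{vol}P<(2\mu)^{p(n+1)}$, reject. Otherwise let $w$ be the centroid of $P$, and put $v_i:=(w_{i-1},w_i)$.*

**Step 3:** *If $\int_\Xi\xi(v_i)\,\omega_i(\xi)\,d\xi>0$ for some $i$, take the first such $i$ and decide the request $(W_i,\{v_i\})$. Add $v_i$ to $F_i$ if it is accepted. After either answer, return to Step 2.*

**Step 4:** *If there is no such $i$, record $w$. If there are now $S$ records, accept. Otherwise return to Step 2.*

**Lemma 4.3.** *Algorithm 4.1 decides the request correctly after $O(n\log(1/\delta))$ requests of level $j+1$.*

*Proof.* By backward induction on $j$, we may assume that the subrequests are decided correctly.

*Rejected subrequests.* After a rejection, the former centroid is no longer in the convex set $P$. By (F1), $\operatorname{vol}P$ is multiplied by at most $1-1/e$. Initially $\operatorname{vol}P\le(2\Lambda)^{p(n+1)}$, so there are $O(n\log(1/\delta))$ rejections.

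*Accepted subrequests.* Let $Z_i:=\int_\Xi\omega_i\,d\xi$. Initially $Z_i=1$, and Step 4 does not increase $Z_i$. Adding $v_i$ to $F_i$ removes the open halfspace $\{\xi:\xi(v_i)>0\}$, which contains the mean of $\omega_i/Z_i$. By (F1), this multiplies $Z_i$ by at most $1-1/e$.

Let $\Xi_0$ consist of the affine functions with values in $[-1/(2S),0]$ on the cube. It is a translate of $\Xi/(2S)$, so its measure is $(2S)^{-(2p+1)}$. On it, $\omega_i\ge(1-1/(2S))^S\ge1/2$. Thus

$$\tfrac12(2S)^{-(2p+1)}\le Z_i\le1,$$

and there are $O(\log S)$ acceptances for each $i$. Step 4 is executed at most $S$ times, so the algorithm stops.

*Correctness of a rejection.* Suppose that (4.4) fails. Take an arc witnessing this, and form the vector of its values at the endpoints of the subwindows. The cube of radius $\mu$ about this vector lies in $P$, so Step 2 does not reject.

*Correctness of an acceptance.* Let $\bar w$ be the mean of the $S$ records, and let $\bar v_i=(\bar w_{i-1},\bar w_i)$. We claim that

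$$\bar v_i\in[\operatorname{conv}F_i]_\mu\quad\text{for all }i. \tag{4.8}$$

If this fails for some $i$, there is $\xi_0\in\Xi$ with $\xi_0\le0$ on $F_i$ and $\xi_0(\bar v_i)\ge\mu/(4\Lambda)$. Indeed, if $F_i$ is empty we take $\xi_0=1/2$. Otherwise we take $\xi_0=(l-\max_{F_i}l)/(4\Lambda)$, where $l$ is a separating linear functional of dual norm one.

Every $\xi\in S^{-1/2}\xi_0+\Xi_0$ is nonpositive on $F_i$ and satisfies $|\xi|\le S^{-1/2}\le1/2$ on the cube. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, we obtain

$$\log\omega_i(\xi)\ge S\,\xi(\bar v_i)-1\ge\frac{\mu\sqrt S}{4\Lambda}-\frac32.$$

Integrating over these $\xi$ and using (4.7) gives $Z_i>1$, a contradiction. This proves (4.8).

By (4.8), the accepted subrequests and convexity, each $W_i$ carries an arc whose outputs on $\mathcal T$ lie in $K_{\rm in}+M\mu_{j+1}\mathbb B$ and whose endpoint pair is within $2\mu_{j+1}$ of $\bar v_i$. Consecutive arcs differ by at most $4\mu_{j+1}$ at their common time. Translating each by at most $4(n-1)\mu_{j+1}$, we join them into one arc on $W$. Its outputs on $\mathcal T$ lie in $K_{\rm in}+M\mu_j\mathbb B$. Since $(\bar w_0,\bar w_n)\in[E]_{2\mu}$, its endpoint pair is within $(4n-2)\mu_{j+1}+2\mu\le\mu_j$ of a point of $E$. This is (4.5). □

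The *test* with parameters $(c,\varrho,\delta)$ initializes $K_{\rm in}$ and $K_{\rm out}$ and decides the request $([0,T],\{0\}\times\{z:z^2\le\varrho\})$. If it accepts, it returns the solution $\hat u$ of

$$\min\big\{\|u\|^2:\ u\in\mathcal U,\ y_u(t)\in K_{\rm in}+2\delta\mathbb B\ \ \forall t\in\mathcal T\big\}. \tag{4.9}$$

This problem involves only known data.

**Proposition 4.2.** *The test uses $O(\delta^{-\gamma}\log^{r+1}(1/\delta))$ evaluations. If it rejects, no control satisfies both $J(u)\le c$ and $\|u\|^2\le\varrho$. If it accepts, then $\hat u$ exists, $J(\hat u)\le c+4\delta$ and $\|\hat u\|^2\le\varrho+2\delta$.*

*Proof.* The statement on rejection follows from (4.2) and (4.4).

On acceptance, take the arc $z$ given by (4.5), with its control $u$. We have $|z(0)|_\infty\le\mu_0$ and $z^2(T)\le\varrho+\mu_0$. The output of $z-z(0)$ is $y_u$. Since $M\mu_0\le\delta$, the control $u$ is feasible in (4.9) and $\|u\|^2\le\varrho+2\delta$. The feasible set is closed and convex, so $\hat u$ exists and is unique. The bound on $J(\hat u)$ follows from (4.2).

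By Lemma 4.3, there are $O(\ell_j^{-1}\log^j(1/\delta))$ requests of level $j$. Consider one of them, with window $[s,t]$ and initial point $a$. Applying (4.6) at levels $j,\dots,d-1$, we see that every point explored while deciding it has the form $\Psi_\tau(z)$, with $\tau\in[s,t]$ and $|z-a|_\infty\lesssim\ell_j$. All these points lie within $O(\ell_j)$ of $\Psi_s(a)$.

The union of all the explored sets is therefore $O(\log^d(1/\delta))$-thin, and Proposition 4.1 gives the count. □

### 4.3. Convergence Results

Put $\bar\varrho:=Tb$, so that $\|u\|^2\le\bar\varrho$ on $\mathcal U$. Let

$$\varepsilon_k:=2R(3/4)^{k-1},\qquad\delta_k:=\min\{\varepsilon_k/16,\,1/2\}.$$

**Algorithm 4.2.** (Conceptual Descent Algorithm)

**Step 1:** *Choose an admissible control $u_1$. Set $V_1:=f(x)$ and $k:=1$.*

**Step 2:** *Run the test $(V_k+\varepsilon_k/2,\bar\varrho,\delta_k)$. Set $V_{k+1}:=V_k+\varepsilon_k/2$ if it rejects, and $V_{k+1}:=V_k$ if it accepts. Put $c_k:=V_{k+1}+\varepsilon_{k+1}$.*

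**Step 3:** *Run the test $(c_k,\varrho,\delta_k)$ for $\varrho=\bar\varrho$, and then bisect the interval $[0,\bar\varrho]$ with this test. A rejected midpoint becomes the lower endpoint, and an accepted midpoint becomes the upper endpoint. When the length is at most $\delta_k$, let $\hat u_k$ be the control returned for the upper endpoint.*

**Step 4:** *Initialize $K_{\rm in}$ and $K_{\rm out}$ for the level $c_k+4\delta_k$ and tolerance $\delta_k$. Explore $X_k:=\{y_{u_k}(t):t\in\mathcal T\}$.*

**Step 5:** *If $X_k\subset K_{\rm out}$, set $u_{k+1}:=u_k$. Otherwise set $u_{k+1}:=\hat u_k$. Increase $k$ by one and return to Step 2.*

**Theorem 4.1.** *Assume (H1) and (H2′), with $r\ge2$ and $f$ scaled so that $L=1$. Let $\{u_k\}$ be generated by Algorithm 4.2, either for the continuous problem or for the discrete problem with any $N$. Then:*

*(i) The values $J(u_k)$ are nonincreasing, and the whole sequence $\{u_k\}$ converges in $L^2$ to an optimal control. Unless the sequence is eventually constant, its limit is $u^*$.*

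*(ii) $J(u_k)-V\le\frac32\varepsilon_k$ for every $k$.*

*(iii) For $0<\varepsilon\le1/2$, the first iterate with $\frac32\varepsilon_k\le\varepsilon$ is obtained after a total of*

$$O\big(\varepsilon^{-(1-2^{1-r})}\log^{r+2}(1/\varepsilon)\big)$$

*evaluations. The constant does not depend on $N$.*

*Proof.* We first show that $V_k\le V\le V_k+\varepsilon_k$. This holds for $k=1$ because $0\in\mathcal T$ and all states lie in $R\mathbb B$. If Step 2 rejects, then $V>V_k+\varepsilon_k/2$. If it accepts, then $V\le V_k+\varepsilon_k/2+4\delta_k\le V_k+\varepsilon_{k+1}$. In both cases the bounds pass to $k+1$.

All the levels used in iteration $k$ are at least $f(x)+\delta_k$, as Section 4.1 requires. Since $c_k\ge V$, the first test of Step 3 accepts, and every rejected $\varrho$ is smaller than $\|u^*\|^2$. Proposition 4.2 gives

$$J(\hat u_k)\le c_k+4\delta_k,\qquad\|\hat u_k\|^2\le\|u^*\|^2+3\delta_k. \tag{4.10}$$

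If $X_k\subset K_{\rm out}$ in Step 5, then (4.2) and (4.3) give $J(u_k)\le c_k+6\delta_k$. Otherwise (4.2) gives $J(u_k)>c_k+4\delta_k\ge J(\hat u_k)$. In both cases $J(u_{k+1})\le J(u_k)$, and

$$J(u_{k+1})\le c_k+6\delta_k\le V+\tfrac32\varepsilon_{k+1}.$$

Together with $J(u_1)-V\le2R$, this proves (ii).

By (4.10) and weak lower semicontinuity, every weak cluster point of $\{\hat u_k\}$ is optimal and has norm at most $\|u^*\|$. Hence $\hat u_k$ converges weakly to $u^*$. Since $\limsup\|\hat u_k\|\le\|u^*\|$, the convergence is strong. If Step 5 selects $\hat u_k$ infinitely often, then $u_k\to u^*$. Otherwise $\{u_k\}$ is eventually constant, and its limit is optimal by (ii). This proves (i).

Iteration $k$ consists of $O(\log(1/\delta_k))$ tests and the exploration of one $O(1)$-thin set. It therefore costs $O(\delta_k^{-\gamma}\log^{r+2}(1/\delta_k))$ evaluations. In the iterations counted in (iii) we have $\delta_k\gtrsim\varepsilon_k>2\varepsilon/3$. Summing a geometric series proves (iii). □

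**Theorem 4.2.** *Suppose in addition that $\nabla f$ is Lipschitz with a known constant $L_1>0$. Then a variant of Algorithm 4.2 satisfies Theorem 4.1 with the count in (iii) replaced by $O(\varepsilon^{-1/2}\log^2(1/\varepsilon))$. The constant now also depends on $L_1$.*

*Proof.* Use only the window levels $0$ and $1$, that is, put $d=1$ in Section 4.2. To explore a set $X$, cover it by closed balls $D$ of radius $\sqrt{\delta/L_1}$. For each ball, evaluate $f$ at its center $y$ and intersect $K_{\rm out}$ with $\{f(y)+\langle\nabla f(y),\cdot-y\rangle\le c\}$. Then replace $K_{\rm in}$ by $\operatorname{conv}(K_{\rm in}\cup(D\cap K_{\rm out}))$.

Since $f\le c+\delta/2$ on $D\cap K_{\rm out}$, properties (4.2) and (4.3) hold. The set $K_{\rm in}$ still grows and $K_{\rm out}$ still shrinks, so the correctness proofs are unchanged.

A request of level $1$ explores a set of diameter $O(\sqrt\delta)$ and costs $O(1)$ evaluations. By Lemma 4.3, a test costs $O(\delta^{-1/2}\log(1/\delta))$. Exploring $X_k$ costs $O(\delta_k^{-1/2})$. We conclude by the same summation. □

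**Remark 4.1.** *Algorithm 4.1 of [1], with fixed parameters, has no bound like (iii) under (H1) and (H2).* Take $T=N=1$, $\dot y=u+(0,10)$, $x=(0,-10)$ and $U=[-1,1]^2$. For small $\tau>0$, let $f(y)=2\sqrt{y_1^2+\tau^2}+y_2$, which is $\sqrt5$-Lipschitz. Then $J^h=f$ on $U$, and the initial control $(\tau,0)$ has error greater than $1$.

With regularization parameter $\rho$, the search direction of [1] is $-(\min\{\sqrt2/\rho,1+\tau\},\min\{1/\rho,1\})$. A step of size $\lambda$ has cost at least $\lambda\min\{1/\rho,1\}-2\tau$, so it decreases the cost only if $\lambda<5\tau\max\{\rho,1\}$. The number of evaluations in the first Armijo search is therefore unbounded as $\tau\to0$.

## 5. A Lower Bound

In this section, constants depend only on $r$. We hide a small perturbation of $f$ in one of many disjoint regions, a standard device in oracle lower bounds. The system is built so that one control can be nearly optimal for only a fraction of these perturbations.

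**Theorem 5.1.** *Let $r\ge2$. There are $c_r,C_r>0$ such that, for every $0<\varepsilon\le c_r$, there exist a system satisfying (H1) and a finite family of functions satisfying (H2) with the following properties.*

*(i) We have $T=1$, $x=0$, $m=r-1$ and $A=0$. The bounds for $U,B,C$ and the Lipschitz constants of $B$, $C$ and the functions are at most $C_r$.*

*(ii) For any deterministic or randomized method making at most $c_r\varepsilon^{-\gamma}$ evaluations, there is a function in the family for which it returns a control with $J(u)\le V+\varepsilon$ with probability at most $1/2$.*

*(iii) Statement (ii) also holds for the discrete problem whenever $h\le c_r\varepsilon$.*

*If $r=2$, the gradients of the functions are $C_r$-Lipschitz.*

*Proof.* Let $q$ be a large multiple of $4$, to be chosen at the end. Put $\delta:=q^{-2^d}$ and define $\ell_j$ as in Section 4.1. The ratios $n_j=\ell_{j-1}/\ell_j=q^{2^{d-j}}$ are multiples of $4$. Write $y=(\xi,y_r)$ with $\xi\in\mathbb R^d$, and set $|\xi|_*^2:=\sum_j\xi_j^2/\ell_j^2$.

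*A curve through many disjoint cells.* For $s\in[0,1]$, let

$$\zeta_1(s):=s,\qquad\zeta_j(s):=\operatorname{dist}(s,\ell_{j-1}\mathbb Z)\quad(2\le j\le d).$$

Let $\Sigma$ be the set of numbers $\sigma=\sum_{j=1}^dk_j\ell_j$ with integers $n_j/4\le k_j<n_j/2$. Backward induction gives $\sum_{i\ge j}k_i\ell_i\le\ell_{j-1}/2$. Hence $\Sigma\subset[1/4,1/2]$ and

$$\zeta_j(\sigma)=\sum_{i\ge j}k_i\ell_i\in\big[k_j\ell_j,(k_j+\tfrac12)\ell_j\big].$$

Different choices of the $k_j$ thus give points $\zeta(\sigma)$ at distance at least $1/2$ in the norm $|\cdot|_*$. So $|\Sigma|=4^{-d}/\ell_d$, and the cells $\{\xi:|\xi-\zeta(\sigma)|_*<1/4\}$ are disjoint.

*The functions.* Let $\beta(t)=t^2$ for $|t|\le2$ and $\beta(t)=4|t|-4$ otherwise. Define

$$F(\xi):=\sum_{j=1}^d\ell_{j-1}\beta(\xi_j/\ell_{j-1}),\qquad F_\sigma(\xi):=F(\xi)+\delta\Big(\tfrac1{16}-|\xi-\zeta(\sigma)|_*^2\Big)_+^2.$$

By (4.1), $F=\delta|\cdot|_*^2$ on the box $\{|\xi_j|\le2\ell_{j-1}\ \forall j\}$, which contains all the cells. On its cell, $F_\sigma$ equals an affine function plus $\delta(\frac78|v|_*^2+|v|_*^4)$, where $v=\xi-\zeta(\sigma)$. Since $F_\sigma$ is continuously differentiable and agrees with $F$ elsewhere, it is convex. Its partial derivatives are bounded by $5$.

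Let $\operatorname{mx}(a,a'):=\max\{a,a'\}+(\frac14-|a-a'|)_+^2$. Where $|a-a'|\le1/4$, it equals $\frac12(a+a')+(a-a')^2+\frac1{16}$. It is therefore convex and nondecreasing in each argument, its gradient is bounded and Lipschitz, and

$$\max\{a,a'\}\le\operatorname{mx}(a,a')\le\max\big\{a,\ a',\ \tfrac12(a+a')+\tfrac18\big\}. \tag{5.1}$$

Put $g(y):=F(\xi)-y_r$ and $g_\sigma(y):=F_\sigma(\xi)-y_r$. Our family is

$$f_\sigma(y):=\operatorname{mx}(g_\sigma(y),\,y_1-1),\qquad\sigma\in\Sigma.$$

Define $f_0$ in the same way from $g$. These functions satisfy (H2) with Lipschitz constant $O(1)$. If $d=1$, their gradients are $O(1)$-Lipschitz, because $\delta/\ell_1^2=1$.

*The system.* Consider the reference curve and the vector

$$\hat y(s):=\big(\zeta(s),\,F(\zeta(s))+(s-\tfrac12)_+\big),\qquad\pi(s):=e_1+\vartheta\int_{\min\{s,1/2\}}^{1/2}\nabla g(\hat y(\tau))\,d\tau.$$

Both $\hat y'$ and $\nabla g$ are $O(1)$, and $\hat y_1'=1$. We can thus fix $\vartheta\in(0,1/8]$, depending only on $r$, such that $\pi_1$ and $\langle\pi,\hat y'\rangle$ lie in $[1/2,2]$ almost everywhere. Define the time variable by

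$$t(s):=\frac1\alpha\int_0^s\langle\pi,\hat y'\rangle,\qquad\alpha:=\int_0^1\langle\pi,\hat y'\rangle.$$

Its inverse $s(t)$ has derivative in $[1/4,4]$. With $\pi$ evaluated at $s(t)$, the system is

$$\dot y_j=u_j\quad(2\le j\le r),\qquad\dot y_1=\frac1{\pi_1}\Big(\alpha-\sum_{j=2}^r\pi_ju_j\Big),\qquad y(0)=0,$$

and $U=[-16r,16r]^{r-1}$. This gives (i).

We parametrize trajectories by $s$. Each trajectory satisfies $\langle\pi,y'-\hat y'\rangle=0$. Conversely, a Lipschitz curve starting at $0$ is a trajectory if it satisfies this equation and $|y_j'|\le4r$ for $j\ge2$. Integration by parts shows that, for every trajectory,

$$0=y_1(1)-1+\vartheta\int_0^{1/2}\langle\nabla g(\hat y),y-\hat y\rangle\,ds. \tag{5.2}$$

*The optimal values are small.* Let $J_\sigma$ and $V_\sigma$ be the cost and the value for $f_\sigma$. Let $\psi(s)$ equal $\delta$ for $|s-\sigma|\le2\ell_1$, vanish for $|s-\sigma|\ge3\ell_1$, and be linear in between. For large $q$ its support lies in $(0,3/4)$. The curve

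$$y:=\hat y+\psi e_r+\chi e_1,\qquad\chi(s):=-\int_0^s\frac{\pi_r}{\pi_1}\psi',$$

is a trajectory. We have $|\pi_r/\pi_1|\le\vartheta$ and $\ell_1=\sqrt\delta$, so integration by parts gives $|\chi|\le\vartheta\psi+O(\delta^{3/2})$. Since $|\partial_1F|\le4$,

$$g(y)\le-(s-\tfrac12)_+-\psi/2+O(\delta^{3/2}).$$

The difference $g_\sigma(y)-g(y)$ is at most $\delta/256$. It vanishes unless $|s+\chi-\sigma|<\ell_1/4$, and in that case $\psi=\delta$. Hence $g_\sigma(y)\le-(s-\frac12)_++O(\delta^{3/2})$.

Also $y_1-1=s-1+\chi\le O(\delta^{3/2})$, because $\psi=0$ for $s\ge3/4$. The mean of $g_\sigma(y)$ and $y_1-1$ is at most $-1/4+O(\delta)$. For large $q$, (5.1) then gives

$$V_\sigma\le O(\delta^{3/2}). \tag{5.3}$$

*One control serves few functions.* The intervals $I_\sigma:=[\sigma-\ell_d/(16d),\sigma]$ are disjoint subsets of $[0,1/2]$. For $s\in I_\sigma$ we have $|\zeta(s)-\zeta(\sigma)|_*\le1/16$, and we claim that

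$$\langle\nabla g(\hat y(s)),y-\hat y(s)\rangle\le g_\sigma(y)-\delta/512\quad\text{for all }y\in\mathbb R^r. \tag{5.4}$$

As $g(\hat y(s))=0$, the claim says that $F_\sigma$ exceeds the tangent plane of $F$ at $\zeta(s)$ by at least $\delta/512$. If $|\xi-\zeta(s)|_*\le1/16$, then $|\xi-\zeta(\sigma)|_*\le1/8$, so $F_\sigma-F\ge\delta(3/64)^2\ge\delta/512$. On the sphere $|\xi-\zeta(s)|_*=1/16$, the function $F$ exceeds its tangent plane by $\delta/256$. By convexity, the excess is at least as large outside the sphere. This proves (5.4).

For every $s\le1/2$, the left side of (5.4) is also at most $g(y)\le g_\sigma(y)$. Given a control $u$, let $\Sigma_u:=\{\sigma:J_\sigma(u)\le3\varepsilon\}$. If this set is nonempty, then (5.1), (5.2) and (5.4) yield

$$0\le3\varepsilon+\tfrac32\vartheta\varepsilon-\vartheta\,|\Sigma_u|\,\frac{\ell_d}{16d}\,\frac\delta{512}.$$

Put $c_0:=\vartheta4^{-d}/(2^{17}d)$. If $\varepsilon\le c_0\delta$, it follows that

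$$|\Sigma_u|\le|\Sigma|/4. \tag{5.5}$$

*Conclusion.* Given a small $\varepsilon$, choose the largest multiple $q$ of $4$ for which $\varepsilon\le c_0\delta$. Then $\delta\lesssim\varepsilon$, so $|\Sigma|\gtrsim\varepsilon^{-\gamma}$, and (5.3) gives $V_\sigma\le\varepsilon$. A control $u$ can therefore be $\varepsilon$-optimal for $f_\sigma$ only if $\sigma\in\Sigma_u$.

Run a deterministic method on $f_0$, with at most $|\Sigma|/4$ evaluations, and let $u$ be its output. The values and gradients of $f_0$ and $f_\sigma$ agree unless $\xi$ lies in the cell of $\sigma$. The method thus returns the same $u$ for at least three quarters of the $\sigma$. By (5.5), it succeeds for at most half of them. Averaging over the random choices of a randomized method proves (ii).

Finally, since $A=0$ and $B,C$ are Lipschitz, we have $|J_\sigma(u)-J^h_\sigma(u)|\lesssim h$ for all $u\in\mathcal U$, with $J_\sigma^h$ extended as in Section 3. If $h\le c_r\varepsilon$ and $c_r$ is small, this difference is at most $\varepsilon/2$. An $\varepsilon$-optimal discrete control then satisfies $J_\sigma(u)\le V_\sigma+2\varepsilon\le3\varepsilon$, and the same argument proves (iii). □

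**Remark 5.1.** *Adding constant state variables to the example with $r=2$ shows that the exponent $1/2$ in Theorem 4.2 is optimal for every $r\ge2$. We do not know whether the logarithmic factors in Theorems 4.1 and 4.2 can be removed.*
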